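# Sharp limits for inferring independent sets of variables after thresholding correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether a group of variables, found by thresholding a sample correlation matrix, is independent of the other variables. Saha, Witten and Bien gave an exact selective test for Gaussian data with fewer variables $p$ than observations $n$, and asked whether these restrictions can be lifted. We show that this is possible at no cost up to a sharp threshold, beyond which exact inference breaks down. We study the largest component of a sparse thresholded graph. Let $J$, which is proportional to $p$, be the number of chance edges expected between a fixed group of that size and its complement. If $J<(1-\epsilon)n\log n$, an exact distribution-free test has the same local power as the best Gaussian test of a pre-specified group. If $J>(1+\epsilon)n\log n$, every exact distribution-free test has limiting power at most its level, even against alternatives that four fresh observations would reveal. Assuming normality moves the threshold for local power to $\frac14n^2\log\log p$, but does not remove it. In both cases the selection event comes to determine how the observations in the two groups are aligned, which leaves nothing to resample.

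## 1 Introduction

A large literature tests data-dependent hypotheses by conditioning on the event that they were selected (Fithian et al., 2014; Lee et al., 2016; Gao et al., 2024; see Neufeld et al., 2026, for a review). We focus on a selection rule that is routine in the analysis of co-expression and brain networks. Two variables are joined when their absolute sample correlation exceeds a threshold, and the connected components are reported as independent groups. Saha et al. (2022) showed how to test such a claim of independence exactly. Their test requires Gaussian data and $p<n$, and they left the extensions to $p\gg n$ and to other distributions open.

Valid extensions are easy to write down. One can permute the observations in one group, or rotate them (Langsrud, 2005), and keep the rearrangements that lead to the same selection. This is an instance of the conditional randomization tests of Zhang and Zhao (2023) and Freidling et al. (2024). The difficult question is whether these tests, or any others, have power. We show that the answer changes abruptly with $p$, and we locate the change both with and without normality. Between the two thresholds, the Gaussian assumption makes the difference between full power and none.

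Earlier negative results in selective inference concern the failure of a particular pivot (Tibshirani et al., 2018) or the length of intervals in Gaussian models (Kivaranovic and Leeb, 2021; Hoff and Tokdar, 2025; Ota, 2026). The last two papers use completeness to treat all exact procedures at once, as we do. To our knowledge, a sharp threshold in the dimension, and a separation between Gaussian and distribution-free selective inference, are new.

Our proofs borrow from the study of random constraint satisfaction. We use a planting argument (Achlioptas and Coja-Oghlan, 2008), and we weigh the number of constraints against the entropy of the search space, as in the all-or-nothing results of Niles-Weed and Zadik (2021). The isolated solutions in Section 4 resemble those of the symmetric perceptron (Aubin et al., 2019; Perkins and Xu, 2021). Those results do not apply directly, because our constraints share columns, the set of constraints is chosen by the data, and one of our search spaces is continuous.

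Section 2 sets up the problem and states the main theorems. Section 3 describes the conditioning set that explains them, and Section 4 draws a consequence for computation. Section 5 is a discussion. All proofs are in the Supplementary Materials.

## 2 Problem definition

### 2.1 Testing a pre-specified group of variables

Let $X$ be an $n\times p$ matrix with i.i.d. rows and sample covariance matrix $S$. For a nonempty proper subset $R$ of $\{1,\dots,p\}$, let $H_0^R$ state that the variables in $R$ are independent of those in $R^c$. In the *Gaussian model* the rows are $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown. In the *distribution-free model* their law is arbitrary. A constant column is given correlation zero with every other column.

We measure power against two families. The first consists of the local alternatives
$$
\mathbb P_h:\qquad \text{rows}\sim N(0,\,I+\rho\mathbf 1\mathbf 1^\top),\qquad \rho=\frac{h}{p\sqrt n},\qquad h\ge0\text{ fixed}. \tag{1}
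$$
For $h>0$ every $H_0^R$ is false. If $R$ is fixed in advance and $|R|/p\to\theta$, the largest limiting power of a level-$\alpha$ test in the Gaussian model is
$$
\beta(h)=\Phi\big(h\sqrt{\theta(1-\theta)}-\Phi^{-1}(1-\alpha)\big). \tag{2}
$$
This is verified in Section S5. The second family is much larger:
$$
X=G+M,\qquad \mathbb P\Big(\max_j|M_j|^2\le \frac{\sqrt n}{(\log p)^2}\Big)\to1. \tag{3}
$$
Here $G$ has i.i.d. $N(0,1)$ entries, and $M$ is an independent matrix with i.i.d. rows and columns $M_j$. The family includes every Gaussian law with $\Sigma=I+\Delta$, where $\Delta$ is positive semidefinite and $\Delta_{jj}\le 1/\{2\sqrt n(\log p)^2\}$. It thus allows correlations larger than those in (1) by a factor of nearly $p$.

### 2.2 What does it cost to choose the group from the data?

Join two variables when their absolute sample correlation exceeds $c$. Let $E_R$ be the event that $R$ is a connected component. Let $\hat R$ be the largest component, with ties broken by smallest index. Put $m=n-1$ and $q=2\{1-\Phi(c\sqrt m)\}$, the approximate chance of an edge between two independent variables. We assume throughout that $n\to\infty$ and that, for some fixed $\epsilon_0>0$,
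$$
n^{1/2+\epsilon_0}\le p\le n^{1/\epsilon_0},\qquad pq\to d\in(1,\infty). \tag{4}
$$
This is the regime in which thresholding noise yields one large group and many small ones. For example, the null simulations of Saha et al. (2022) with $n=110$ and $n=150$ have $pq\approx3.7$ and $pq\approx1.5$. From now on, $\theta\in(0,1)$ is the solution of $1-\theta=e^{-d\theta}$.

**Proposition 1.** *Under (3), $|\hat R|/p\to\theta$ in probability.*

About $J(R)=|R||R^c|q$ edges are expected between a fixed group and its complement, and selection asserts that there are none. By Proposition 1, $J(\hat R)$ is asymptotic to
$$
J=d\,\theta(1-\theta)\,p,
$$
which we call the *cost of selection*.

### 2.3 Calibrated selective tests

A selective test is a family of functions $\phi_R(X)\in[0,1]$, and its *power* is $\mathbb E\,\phi_{\hat R}(X)$. In the Gaussian model we take $\phi_R$ to be a function of $S$.

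**Definition 1.** A selective test is *calibrated* at level $\alpha$ in a model if, for each $R$, at least one of the following holds.

* **(C1)** $\mathbb E(\phi_R\mid E_R)=\alpha$ for every law in the model that satisfies $H_0^R$ and gives $E_R$ positive probability.
* **(C2)** $\mathbb E(\phi_R\mid E_R,S_{R,R},S_{R^c,R^c})\le\alpha$ almost surely for every such law.

Condition (C1) covers every exact selective p-value. Condition (C2) covers every valid test, exact or not, that conditions on the within-group covariances. The test of Saha et al. (2022) satisfies both.

We now define one calibrated test for each model. Let $\xi_j$ be the centered $j$th column of $X$, a vector in the $m$-dimensional space $V=\mathbf 1^\perp$, and let $x_j=\xi_j/|\xi_j|$. The sample correlations are $\langle x_i,x_j\rangle$.

Let $\Gamma$ be either the group of *permutations* of the $n$ observations or the group of *rotations*, meaning all orthogonal matrices that fix $\mathbf 1$. Write $\mathrm{vol}$ for the uniform probability measure on $\Gamma$. Traces and norms of $Q\in\Gamma$ are computed on $V$. Let $X^Q$ be $X$ with the columns outside $R$ multiplied by $Q$. On $E_R$, the rearrangements that preserve the selection form the set
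$$
K_R=\{Q\in\Gamma:\ |\langle x_i,Qx_j\rangle|\le c\ \text{ for all } i\in R,\ j\notin R\}.
$$
With $T(Q)=\sum_{i\in R,\,j\notin R}\langle\xi_i,Q\xi_j\rangle$ and an independent $U\sim\mathrm{Unif}(0,1)$, define the p-value
$$
\frac{\mathrm{vol}\{Q\in K_R:T(Q)>T(I)\}+U\,\mathrm{vol}\{Q\in K_R:T(Q)=T(I)\}}{\mathrm{vol}(K_R)}. \tag{5}
$$
Under $H_0^R$, the law of $X$ is invariant under $X\mapsto X^Q$ for all permutations, and for all rotations if it is Gaussian. The usual randomization argument shows that (5) is uniform given $E_R$ and the orbit of $X$. Hence, for all $n$ and $p$, the *selective permutation test* satisfies (C1) and (C2) in the distribution-free model. The *selective rotation test* does so in the Gaussian model.

### 2.4 Two sharp thresholds

**Theorem 1 (Distribution-free model).**

*(i) If $\limsup J/(n\log n)<1$, then for every $h$ the power of the selective permutation test under $\mathbb P_h$ tends to $\beta(h)$.*

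*(ii) If $\liminf J/(n\log n)>1$, then every sequence of tests calibrated at level $\alpha$ has power at most $\alpha+o(1)$ under every alternative of the form (3).*

**Theorem 2 (Gaussian model).**

*(i) If $\limsup J/(\frac14n^2\log\log p)<1$, then for every $h$ the power of the selective rotation test under $\mathbb P_h$ tends to $\beta(h)$.*

*(ii) If $\liminf J/(\frac14n^2\log\log p)>1$, then for every $h$, every sequence of tests calibrated at level $\alpha$ has power at most $2\alpha+o(1)$ under $\mathbb P_h$.*

The proofs are in Section S5. Below each threshold selection costs no local power, although we condition on an exponentially rare event. Above it, the bounds hold even for a test designed with full knowledge of the alternative.

To see the strength of Theorem 1(ii), take $\Sigma=I+\rho\mathbf 1\mathbf 1^\top$ with $1/p\ll\rho\le1/\{2\sqrt n(\log p)^2\}$. In a new observation, the averages over $\hat R$ and over $\hat R^c$ have correlation tending to one. A permutation test on four new observations therefore returns the p-value $1/24$ with probability tending to one. The $n$ observations used for selection give no power at all.

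The proof of Theorem 1(ii) shows two further things. Condition (C1) is needed only for finite mixtures of Gaussians. Also, if the null is taken to be that the two blocks of $X$ are independent and each has exchangeable rows, then the conclusion holds for every test with $\mathbb E(\phi_R\mid E_R)\le\alpha$.

## 3 Characterization of the conditioning set

We first show that every calibrated test compares the data with its rearrangements in $K_R$. The argument adapts that of Lehmann and Stein (1949). Let $\bar\phi_R(X)=\int\phi_R(QX)\,d\mathrm{vol}(Q)$, where $Q$ acts on all columns. In the Gaussian model, $\bar\phi_R=\phi_R$.

**Proposition 2.** *Let $\phi$ be calibrated at level $\alpha$. Let $\Gamma$ be the permutations in the distribution-free model and the rotations in the Gaussian model. Then, for Lebesgue-almost every $X\in E_R$,*
$$
\int_{K_R}\bar\phi_R(X^Q)\,d\mathrm{vol}(Q)\le\alpha\,\mathrm{vol}(K_R).
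$$

The proof is in Section S3. It remains to describe $K=K_{\hat R}$. Set $B=n\log n$ for permutations and $B=\frac14n^2\log\log p$ for rotations.

**Theorem 3.** *Given $X$, let $Q$ be uniform on $K$.*

*(i) For either group, if $\limsup J/B<1$, then $\mathrm{tr}(Q)/m\to0$ in probability under $\mathbb P_0$.*

*(ii) For permutations, if $\liminf J/B>1$, then $\mathbb P(K=\{I\})\to1$ under (3).*

*(iii) For rotations, if $\liminf J/B>1$, then $|\mathrm{tr}(Q)|/m\to1$ in probability under $\mathbb P_0$.*

The proof is in Section S4. Part (ii) applies to pure noise. If the rows of $X_{\hat R^c}$ are shuffled, their original order can be recovered from the fact that no correlation with $\hat R$ exceeded $c$.

The two values of $B$ have a common origin. A rearrangement preserves the selection with probability about $e^{-J}$ once it moves a typical unit vector by much more than $(\log p)^{-1/2}$. The number of rearrangements that can be distinguished at this resolution is about $e^{B}$.

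## 4 Computation by Markov chain Monte Carlo

A natural way to approximate (5) is to run a Markov chain on $K$ that reorders a few observations at each step (Besag and Clifford, 1989; Freidling et al., 2024). Nakamura (2026) gives an example, for classification trees, in which such a chain is reducible. In our problem it typically cannot move at all.

**Proposition 3.** *There is a constant $\kappa_0>0$ such that, under (3) and with probability tending to one, $K$ contains no permutation other than $I$ that moves at most $\kappa_0p^2/(n\log^2n)$ observations.*

The proof is in Section S4. This bound tends to infinity throughout the range (4), including when $p<n$. A chain based on transpositions therefore compares $T(I)$ only with copies of itself, even where the exact test attains $\beta(h)$.

## 5 Discussion

For $d=2$ we have $J\approx0.32p$. With $n=100$, the two thresholds are then $p\approx1{,}400$ and $p\approx18{,}000$. These are leading-order values and convergence may be slow, but both are ordinary sizes for a gene expression study.

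Several questions remain. Our negative results do not cover a test that satisfies neither (C1) nor (C2) and is only required to be conservative, given $E_R$, under i.i.d. sampling. Theorem 2(ii) shows that the detection rate in (1) is lost, but does not identify the slower rate that replaces it. We have treated only the largest component of a sparse graph. Finally, we do not know whether the power in Theorem 1(i) can be attained in polynomial time.

# Supplementary Materials

## S1 Notation and preliminary estimates

Throughout, $n$ is large and "whp" means with probability tending to one. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on $d$, $\epsilon_0$ and a fixed parameter $\gamma\in(0,1)$.

Under (3) we condition on a matrix $M$ that satisfies the stated bound, and all estimates are uniform in $M$. The $\xi_j$ are then independent with laws $\nu_j=N(\mu_j,I)$ on $V$. Put $\tau=c\sqrt m$. By (3) and (4),
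$$
\tau^2\sim2\log p,\qquad e^{-\tau^2/2}\asymp\tau q\asymp\tau/p,\qquad|\mu_j|^2\le C\sqrt n\,\tau^{-4}.
$$

We use three facts about a centered Gaussian vector $Z$.

* Shifting $Z$ cannot increase the probability of a symmetric convex set (Anderson, 1955).
* $\mathbb P(|Z_k|\le t_k\ \forall k)\ge\prod_k\mathbb P(|Z_k|\le t_k)$ (Šidák, 1967).
* If $Z$ has unit variances and correlations $r_{kl}$, then
$$
\Big|\mathbb P(\max_k|Z_k|\le t)-\prod_k\mathbb P(|Z_k|\le t)\Big|\le\sum_{k<l}|r_{kl}|\,e^{-t^2/(1+|r_{kl}|)}. \tag{S1}
$$

The last is the normal comparison inequality (Leadbetter et al., 1983). To obtain this form, bound the derivative of the probability in $r_{kl}$ by $\pi^{-1}(1-r_{kl}^2)^{-1/2}e^{-t^2/(1+|r_{kl}|)}$ and integrate along the segment from the identity matrix.

Call an index set $A$ *regular* if
$$
|\langle x_i,x_k\rangle|\le3c\quad(i\ne k\in A),\qquad|\langle x_i,\mu_j\rangle|\le\tau^{-3}\quad(i\in A,\ j\le p).
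$$
Let $\mathcal G$ be the event that $\{1,\dots,p\}$ is regular and $m/2\le|\xi_j|^2\le2m$ for all $j$. This event holds whp. Indeed, $p^2$ standard normal variables are whp all at most $2\tau$ in absolute value. This gives first $|\langle\xi_i,\mu_j\rangle|\le C\sqrt n\,\tau^{-4}$, and then $|\langle x_i,\xi_k\rangle|\le2\tau+1$ for $i\ne k$.

If $A$ is regular, Gershgorin's theorem gives $\sum_{i\in A'}\langle x_i,z\rangle^2\le(1+3c|A'|)|z|^2$ for all $A'\subseteq A$. This has two consequences.

* **(G1)** For a unit vector $z$, at most $2\tau^6$ indices $i\in A$ have $|\langle x_i,z\rangle|>\tau^{-3}$, and at most four have $|\langle x_i,z\rangle|>1/2$.
* **(G2)** For any rotation $Q$ and any $j$, at most $\tau^2(1+3cp)|\mu_j|^2=o(p)$ indices $i\in A$ have $|\langle x_i,Q\mu_j\rangle|>1/\tau$.

Let $\mathcal C_A=\{y\in V:|\langle x_i,y\rangle|\le c|y|\ \forall i\in A\}$. The event $E_R$ says that the graph on $R$ is connected and that $\xi_j\in\mathcal C_R$ for all $j\notin R$. Given $E_R$ and $X_R$, the other columns are therefore independent, and
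$$
\mathbb P(Q\in K_R\mid E_R,X_R)=\prod_{j\notin R}\frac{\nu_j(\mathcal C_R\cap Q^\top\mathcal C_R)}{\nu_j(\mathcal C_R)}. \tag{S2}
$$
Put $\zeta=\tau^{\gamma-2}$. Say that $i\in A$ is *matched* by $Q$ if $|\langle x_i,Qx_k\rangle|>1-\zeta$ for some $k\in A$.

**Lemma S1.** *If $A$ is regular, then $\nu_j(\mathcal C_A)=e^{-|A|q}+O(1/\tau)$ for all $j$. If also at most $p/\tau$ indices of $A$ are matched by $Q$, then $\nu_j(\mathcal C_A\cap Q^\top\mathcal C_A)\le e^{-2|A|q}+O(1/\tau)$.*

*Proof.* Let $W$ consist of the vectors $x_i$, $i\in A$. For the second claim, add $Q^\top x_i$ for each unmatched $i$. Let $g\sim N(0,I)$ and $|t-\tau|\le2\tau^{-3}$, and apply (S1) to $(\langle z,g\rangle)_{z\in W}$.

Pairs with correlation at most $\tau^{-3}$ in absolute value contribute at most $Cp^2\tau^{-3}e^{-\tau^2}=O(1/\tau)$. By (G1) there are at most $Cp\tau^6$ other pairs. Each has absolute correlation at most $1-\zeta$, so it contributes at most $e^{-t^2/(2-\zeta)}\le C(\tau/p)e^{-\tau^\gamma/5}$. Since $2\{1-\Phi(t)\}=q\{1+O(\tau^{-2})\}$, we obtain
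$$
\mathbb P\big(\max_{z\in W}|\langle z,g\rangle|\le t\big)=e^{-|W|q}+O(1/\tau).
$$
For $y=\mu_j+g$, the threshold $c|y|$ is within $\tau^{-3}$ of $\tau$ with probability $1-O(1/\tau)$. Both upper bounds now follow from Anderson's inequality with $t=\tau+\tau^{-3}$. The lower bound follows from $|\langle x_i,\mu_j\rangle|\le\tau^{-3}$ with $t=\tau-2\tau^{-3}$. ∎

## S2 Proof of Proposition 1

Sparse high-dimensional geometric graphs are known to resemble Erdős–Rényi graphs (Liu et al., 2021). We give a direct proof for model (3), using the standard exploration process (Karp, 1990).

Initially all indices are unseen. At each step, take an active index. If there is none, first activate an unseen index, and call this a restart. Reveal the column of the chosen index, mark it as processed, and activate its unseen neighbors. Let $A_t$ be the processed set after $t$ steps. Given the history, the unseen columns are independent with laws $\nu_j(\cdot\mid\mathcal C_{A_t})$.

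Set $W_j(t)=\mathbb 1\{j\text{ unseen after }t\text{ steps}\}/\nu_j(\mathcal C_{A_t})$. Freeze $W_j$ at its last value if $j$ is used for a restart. Freeze all the $W_j$ as soon as a revealed column makes the processed set irregular. Given the history and the newly revealed column, the increments of the $W_j$ are independent and centered. The $W_j$ are thus orthogonal martingales, and they are bounded by Lemma S1. Doob's inequality gives $\max_t|\sum_jW_j(t)-p|=O_P(\sqrt p)$.

By Lemma S1, on $\mathcal G$ the number of active indices after $t$ steps is therefore
$$
p\,f(t/p)+e_t+o_P(p),\qquad f(s)=1-s-e^{-ds},
$$
uniformly in $t$. Here $e_t\ge0$ is at most $C$ times the number of restarts.

Fix a small $\eta>0$. Since $f>0$ on $(0,\theta)$, whp the active set is nonempty for $\eta p\le t\le(\theta-\eta)p$. Hence $|\hat R|\ge(\theta-2\eta)p$ whp.

Conversely, start from any given index. While its component is being explored we have $e_t\le C$, and $f(\theta+\eta)<0$. So that component has size at most $(\theta+\eta)p$ whp, uniformly in the index. The expected number of indices in larger components is then $o(p)$, and by Markov's inequality whp there is no such component. ∎

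## S3 Proof of Proposition 2

Let $\psi(X)$ be the average of $(\phi_R-\alpha)\mathbb 1_{E_R}$ over the matrices $(Q_1X_R,Q_2X_{R^c})$, with $Q_1,Q_2$ independent and uniform on $\Gamma$. For $X\in E_R$ we have $\psi(X)=\int_{K_R}\{\bar\phi_R(X^Q)-\alpha\}\,d\mathrm{vol}(Q)$. We must show that $\psi\le0$ almost everywhere on $E_R$.

*Gaussian model.* Two centered matrices with the same Gram matrix differ by a rotation. So, under every null law, $\psi$ is the conditional expectation of $(\phi_R-\alpha)\mathbb 1_{E_R}$ given $(S_{R,R},S_{R^c,R^c})$. Under (C2) it is nonpositive. Under (C1) it has mean zero for every null law. The centered data form an exponential family with natural statistic $(S_{R,R},S_{R^c,R^c})$ and an open parameter set. This statistic is therefore complete, and $\psi=0$ almost everywhere.

*Distribution-free model, (C1).* Give the rows of the two blocks the laws $\sum_{k\le n}t_kN(a_k,I)$ and $\sum_{k\le n}t'_kN(b_k,I)$. Then $\mathbb E\psi$ is a polynomial that is homogeneous in each of $t$ and $t'$. It vanishes for all probability vectors, so it vanishes identically. Its coefficient of $\prod_kt_kt'_k$ is $(n!)^2\,\mathbb E\psi(G+A)$, where $A$ has rows $(a_k,b_k)$. Since $A$ is arbitrary, completeness of the Gaussian location family gives $\psi=0$ almost everywhere.

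*Distribution-free model, (C2).* Fix $X\in E_R$, and take as null law the product of the empirical row laws of $X_R$ and $X_{R^c}$. If a resample of a block omits a row, its sample variances are polynomials that do not involve that row. For almost every $X$, they differ from the original sample variances. Conditioning on the observed within-group covariances thus gives the uniform law on the matrices $(Q_1X_R,Q_2X_{R^c})$, and (C2) says that $\psi(X)\le0$.

This uniform law has independent blocks with exchangeable rows. That proves the last remark of Section 2.4 as well. ∎

## S4 Proofs of Proposition 3 and Theorem 3

Let $\mathcal L$ be the collection of components with size between $\theta p/2$ and $(1+\theta)p/2$. It has at most $2/\theta$ members, and whp it contains $\hat R$. Define
$$
\delta(Q)=\min_\pm\frac{\|Q\pm I\|_F}{\sqrt m}=\Big(2-\frac{2|\mathrm{tr}\,Q|}m\Big)^{1/2}.
$$
A permutation that moves $k$ observations has trace $m-k$, and hence $\delta^2\ge k/n$. We need four lemmas, which are proved at the end of this section.

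**Lemma S2.** *For every fixed $Q$ with $\delta(Q)\ge\tau^{\gamma-1}$,*
$$
\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{R\in\mathcal L}e^{J(R)}\,\mathbb 1\{Q\in K_R\}\Big]\le e^{Cp/\tau}.
$$

**Lemma S3.** *For every fixed $Q$, $\ \mathbb P(\mathcal G,\ Q\in K_R\text{ for some }R\in\mathcal L)\le Ce^{-\kappa p\,\delta(Q)}$.*

**Lemma S4.** *For rotations, with $D=m(m-1)/2$ and $0<\eta<1$,*
$$
\mathrm{vol}\{\delta\le\eta\}\le(C\eta)^D,\qquad\mathrm{vol}\{\|Q-I\|_{op}\le\eta\}\ge(\kappa\eta)^D,\qquad\mathrm{vol}\{|\mathrm{tr}\,Q|\ge\eta m\}\le2e^{-\kappa\eta^2m^2}.
$$

**Lemma S5.** *Under $\mathbb P_0$ and for either group, whp $\mathrm{vol}(K)\ge e^{-J(\hat R)-Cp/\tau}$. For rotations, whp also $\mathrm{vol}(K)\ge e^{-(1+\gamma+o(1))B-o(p)}$.*

For rotations, note that $D\log\tau\sim B$.

### S4.1 Proof of Proposition 3

At most $n^k$ permutations move exactly $k$ observations. Take $\kappa$ from Lemma S3 and put $\kappa_0=\kappa^2/4$. If $k\le\kappa_0p^2/(n\log^2n)$, then $\kappa p\sqrt{k/n}\ge2k\log n$. A union bound shows that the failure probability is at most $o(1)+C\sum_{k\ge2}n^{-k}$, which tends to zero. ∎

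### S4.2 Proof of Theorem 3

Let $F\subseteq\{\delta\ge\tau^{\gamma-1}\}$ be deterministic. Integrating Lemma S2 over $F$ and applying Markov's inequality, we find that whp
$$
\mathrm{vol}(K\cap F)\le\mathrm{vol}(F)\,e^{-J(\hat R)+Cp/\tau}. \tag{S3}
$$

(i) Choose $\gamma$ with $\limsup J/B<1-\gamma$. The set $N=\{\delta<\tau^{\gamma-1}\}$ has volume at most $e^{-(1-\gamma-o(1))B}$. For rotations this follows from Lemma S4. For permutations it holds because the members of $N$ move $o(n)$ observations. By Lemma S5, $\mathrm{vol}(N)/\mathrm{vol}(K)\to0$ in probability.

Now fix $\eta>0$ and let $F=\{|\mathrm{tr}\,Q|\ge\eta m\}\setminus N$. By (S3) and Lemma S5, whp $\mathrm{vol}(K\cap F)/\mathrm{vol}(K)\le\mathrm{vol}(F)e^{Cp/\tau}$. For permutations, $\mathrm{vol}(F)\le1/\lceil\eta m\rceil!$ and $p/\tau=o(n\log n)$. For rotations, $\mathrm{vol}(F)\le2e^{-\kappa\eta^2m^2}$ and $p/\tau=o(n^2)$. In both cases the ratio tends to zero.

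(ii) Here $p\ge\kappa n\log n$. So Proposition 3 excludes every $Q\ne I$ that moves at most $\eta n$ observations, for some fixed $\eta>0$. Let $F$ be the set of permutations that move more. By (S3) with $\gamma=1/2$, whp $\mathrm{vol}(K\cap F)\le e^{-(1-o(1))J}<1/n!$. Hence $K\cap F$ is empty.

(iii) Let $F=\{\delta\ge\tau^{-1/2}\}$. By (S3), whp $\mathrm{vol}(K\cap F)\le e^{-(1-o(1))J}$. Apply the second bound of Lemma S5 with $1+\gamma<\liminf J/B$. It gives $\mathrm{vol}(K\cap F)/\mathrm{vol}(K)\to0$ in probability, so $\delta(Q)\to0$ in probability. ∎

### S4.3 Proof of Lemma S2

Call the ordered pair $(i,k)$ *close* if $i\ne k$ and $|\langle x_i,Qx_k\rangle|>1/2$, or if $i=k$ and $|\langle x_i,Qx_i\rangle|>1-\zeta$. We claim that each pair is close with probability at most $e^{-\sqrt n}$. We may assume $m/2\le|\xi_k|^2\le2m$, since this fails with probability at most $e^{-\kappa n}$.

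For $i\ne k$, given $x_i$ the variable $\langle x_i,Q\xi_k\rangle$ is normal with variance one and mean at most $n^{1/4}$ in absolute value. This proves the claim for such pairs, for every $Q$.

For $i=k$, closeness forces $|H\xi_i|^2\le4\zeta m$ for $H=Q+I$ or $H=Q-I$. On the other hand, $\|H\|_F^2\ge\tau^\gamma\zeta m$ and $\|H\|_{op}\le2$. Anderson's inequality and Gaussian concentration bound the probability by $Ce^{-\kappa\|H\|_F^2}$, which proves the claim.

On $\mathcal G$, each index lies in at most eight close pairs, by (G1). If there are more than $p/\tau$ close pairs, then at least $p/(16\tau)$ of them have no index in common. Such pairs are independent. Hence
$$
\mathbb P(\mathcal G,\ \text{more than }p/\tau\text{ close pairs})\le\big(p^2e^{-\sqrt n}\big)^{p/(16\tau)}\le e^{-Lp} \tag{S4}
$$
for every fixed $L$ and large $n$. If only pairs with $i\ne k$ are counted, (S4) holds for every $Q$.

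Since $J(R)=O(p)$, the event in (S4) contributes $o(1)$ to the expectation. On the rest of $\mathcal G$, every $R$ is regular and has at most $p/\tau$ matched indices. These two properties depend only on $X_R$. When they hold, Lemma S1 bounds (S2) by $e^{-J(R)+Cp/\tau}$. Multiply by $e^{J(R)}\mathbb P(E_R)$ and sum over all $R$ of the permitted sizes, using $\sum_R\mathbb P(E_R)=\mathbb E|\mathcal L|\le2/\theta$. ∎

### S4.4 Proof of Lemma S3

We may assume that $\delta=\delta(Q)>0$.

*Step 1: most columns are moved.* Let $s_i=(1-\langle x_i,Qx_i\rangle^2)^{1/2}$, so that $2s_i^2\ge\min_\pm|(Q\pm I)x_i|^2$. On $\mathcal G$, the inequality $s_i<\eta\delta$ forces $|H\xi_i|\le2\eta\|H\|_F$ for $H=Q+I$ or $H=Q-I$. By Anderson's inequality, with $g\sim N(0,I)$,
$$
\mathbb P(|H\xi_i|\le t\|H\|_F)\le e\,\mathbb E\,e^{-|Hg|^2/(t^2\|H\|_F^2)}\le e\,(1+2/t^2)^{-1/2}\le2t.
$$
These events are independent over $i$. For a small fixed $\eta$, the probability that more than $\theta p/8$ of them occur is at most $2^p(8\eta)^{\theta p/8}\le e^{-p}$.

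Combine this with (S4). On $\mathcal G$, outside an event of probability $2e^{-p}$, every $R\in\mathcal L$ is regular and contains at least $\theta p/3$ indices $i$ with
$$
s_i\ge\eta\delta,\qquad|\langle x_i,Qx_k\rangle|\le1/2\ \text{ for all }k\in R\setminus\{i\}. \tag{S5}
$$
This property depends only on $X_R$. Fix such an $X_R$, and fix $j\notin R$. We will show that
$$
\nu_j(\mathcal C_R\setminus Q^\top\mathcal C_R)\ge\kappa\delta. \tag{S6}
$$
Then (S2) is at most $(1-\kappa\delta)^{(1-\theta)p/2}$. Summing over $R$ as before and using $\delta\le\sqrt2$ proves the lemma.

*Step 2: disjoint ways to create an edge.* By (G2), there is a set $A\subseteq R$ of at least $\theta p/4$ indices that satisfy both (S5) and $|\langle x_i,Q\mu_j\rangle|\le1/\tau$. For $i\in A$, let $F_i$ be the set of $y\in\mathcal C_R$ for which $i$ is the only index in $A$ with $|\langle x_i,Qy\rangle|>c|y|$. The $F_i$ are disjoint subsets of $\mathcal C_R\setminus Q^\top\mathcal C_R$. So (S6) follows once we show that $\nu_j(F_i)\ge\kappa s_iq$.

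Choose $u=\pm Q^\top x_i$ and $v=\pm x_i$ with $r=\langle u,v\rangle\ge0$. Write $v=ru+s_iw$, where $w$ is a unit vector orthogonal to $u$. Changing all three signs if necessary, assume $\langle w,\mu_j\rangle\le0$. Decompose $y\sim\nu_j$ as
$$
y=\mu_j+g_1u+g_2w+g_\perp,
$$
where $g_1,g_2,g_\perp$ are independent standard Gaussian components. Put $y_1=\langle u,y\rangle$ and $t_0=c|y-y_1u|/\sqrt{1-c^2}$. The number $t_0$ does not depend on $g_1$, and
$$
y_1>t_0\quad\Longrightarrow\quad y_1>c|y|>t_0. \tag{S7}
$$
Let $Z$ consist of the vectors $x_k$ for $k\in R\setminus\{i\}$ and $Q^\top x_k$ for $k\in A\setminus\{i\}$. Every $z\in Z$ has $|\langle z,u\rangle|\le1/2$ and $|\langle z,\mu_j\rangle|\le1/\tau$. Set $t_z=\tau-3/\tau$ if both $|\langle z,u\rangle|$ and $|\langle z,w\rangle|$ are at most $\tau^{-3}$. Otherwise set $t_z=\tau/3$. By (G1), the second case occurs at most $8\tau^6$ times. Consider the conditions

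1. $-2\le g_2\le-1$;
2. $\big||g_\perp|-\sqrt m\big|\le n^{1/4}$, and $|\langle z,g_\perp\rangle|\le t_z$ for all $z\in Z$;
3. $t_0<y_1\le t_0+s_i/\tau$.

Together they imply $|t_0-\tau|\le1/\tau$ and $|g_1-\tau|\le3/\tau$. For $z\in Z$, in the two cases, $|\langle z,y\rangle|$ is at most
$$
\frac1\tau+\frac{\tau+3}{\tau^3}+\tau-\frac3\tau\qquad\text{or}\qquad\frac1\tau+\frac{\tau+1}2+2+\frac\tau3.
$$
Both bounds are at most $t_0$. Moreover,
$$
\langle v,y\rangle\le y_1-s_i\le t_0,\qquad\langle v,y\rangle=\langle v,\mu_j\rangle+rg_1+s_ig_2\ge-3.
$$
By (S7), conditions 1–3 therefore imply $y\in F_i$.

Condition 1 has constant probability. By Šidák's inequality, condition 2 has probability at least $(1-Cq)^{2p}(1-e^{-\tau^2/18})^{8\tau^6}-o(1)\ge\kappa$. Given $(g_2,g_\perp)$ satisfying these two conditions, condition 3 has probability at least $\kappa(s_i/\tau)e^{-\tau^2/2}$, which is of order $s_iq$. Hence $\nu_j(F_i)\ge\kappa s_iq$. ∎

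### S4.5 Proof of Lemma S4

These estimates are standard (see Szarek, 1998), and we include short proofs. Fix an orthonormal basis $(e_k)$ of $V$. Given the earlier columns, $Qe_k$ is uniform on a unit sphere of dimension $l=m-k$. Any ball of radius $t$ has measure at most $(Ct)^l$ on this sphere. The conditional mean of $\exp(-m|Qe_k-e_k|^2/\eta^2)$ is thus at most
$$
\int_0^\infty\big(C\eta\sqrt{t/m}\big)^le^{-t}\,dt\le(C\eta)^l.
$$
Multiplying over $k$ and applying Markov's inequality gives $\mathrm{vol}\{\|Q-I\|_F\le\eta\sqrt m\}\le e^{m^2}(C\eta)^D$. The first bound follows after enlarging $C$.

Every element of $SO(m)$ is the exponential of a skew-symmetric matrix of operator norm at most $\pi$. These matrices have an $\eta$-net of size at most $(3\pi/\eta)^D$, and the exponential is 1-Lipschitz on them. So $SO(m)$, which has volume $1/2$, is covered by that many balls of radius $\eta$. This gives the second bound.

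The trace is $\sqrt m$-Lipschitz in Frobenius norm and has mean zero on each component of the orthogonal group. On each component, an $\ell$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-\kappa mt^2/\ell^2}$ (Meckes, 2019, Theorem 5.17). This gives the third bound. ∎

### S4.6 Proof of Lemma S5

Here every $\nu_j$ equals $\nu=N(0,I)$. Since $\mathbb E|\mathcal L|\le2/\theta$, it suffices to bound the failure probability uniformly, given $E_R$ and $X_R$ with $R$ regular. Write $\mathcal C=\mathcal C_R$ and $b=|R^c|$. The remaining columns $Y$ are i.i.d. from $\nu(\cdot\mid\mathcal C)$.

Let $Q_0$ be independent of $Y$ and uniform on a set $\mathcal U\subseteq\Gamma$, and put $Y'=Q_0^\top Y$. Then $K_R(Y')=K_R(Y)Q_0$ has the same volume as $K_R(Y)$. The density of $Y'$ with respect to $\nu^b$ is $\mathrm{vol}(K_R(Y')\cap\mathcal U)/\{\mathrm{vol}(\mathcal U)\nu(\mathcal C)^b\}$. Hence, for any set $\mathcal D$ and any $z>0$,
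$$
\mathbb P\{\mathrm{vol}(K_R)\le z\}\le\mathbb P(Y'\notin\mathcal D)+\frac{z\,\nu^b(\mathcal D)}{\mathrm{vol}(\mathcal U)\,\nu(\mathcal C)^b}. \tag{S8}
$$
Taking $\mathcal U=\Gamma$ and $\mathcal D=V^b$, and using Lemma S1, gives the first claim.

For the second claim, take $\mathcal U=\{\|Q-I\|_{op}\le\tau^{-1-\gamma}\}$. By Lemma S4, $\mathrm{vol}(\mathcal U)\ge e^{-(1+\gamma+o(1))B}$. Let $\mathcal D$ be the event that at most $p\tau^{-\gamma/2}$ columns lie outside $\mathcal C$. Since $\nu(\mathcal C)\ge\kappa$,
$$
\nu^b(\mathcal D)\le\sum_{k\le p\tau^{-\gamma/2}}\binom bk\nu(\mathcal C)^{b-k}=e^{o(p)}\nu(\mathcal C)^b.
$$
It remains to show that $\mathbb P(Y'\notin\mathcal D)\to0$. Let $x,x'$ be unit vectors at angle $a$. For $y\sim\nu$, the projection of $y/|y|$ onto their plane has a uniform direction that is independent of its length. The length exceeds $c$ with probability $(1-c^2)^{(m-2)/2}\le C\tau q$. Given the length, the directions with $|\langle x,y\rangle|>c|y|$ form two arcs, and replacing $x$ by $x'$ rotates these arcs by $a$. Therefore
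$$
\nu\{|\langle x,y\rangle|\le c|y|<|\langle x',y\rangle|\}\le Ca\tau q.
$$
Apply this with $x=x_i$ and $x'=Q_0x_i$, and sum over $i\in R$. Each column of $Y'$ lies outside $\mathcal C$ with probability at most $C\tau^{-\gamma}$. Markov's inequality gives $\mathbb P(Y'\notin\mathcal D)\le C\tau^{-\gamma/2}$, and (S8) completes the proof. ∎

## S5 Proofs of Theorems 1 and 2

In this section, $T$ and $X^Q$ are defined with $R=\hat R$.

### S5.1 Proof of Theorem 1(ii)

Under (3), the law of $X$ is absolutely continuous and invariant under permutations of its rows. Such permutations do not change $\hat R$, so the power equals $\mathbb E\,\bar\phi_{\hat R}(X)$. By Proposition 2, $\bar\phi_{\hat R}(X)\le\alpha$ almost surely on the event $K=\{I\}$. The power is thus at most $\alpha+\mathbb P(K\ne\{I\})$, and Theorem 3(ii) applies. ∎

### S5.2 Three facts about $\mathbb P_0$

*Swapping.* If $Q$ is uniform on $K$ given $X$, then
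$$
(X,Q)\overset d=(X^Q,Q^\top). \tag{S9}
$$
Indeed, on $\{\hat R=R\}$ the density of $(X,Q)$ with respect to $\mathbb P_0\otimes\mathrm{vol}$ is $\mathbb 1\{Q\in K_R\}/\mathrm{vol}(K_R)$. The involution in (S9) preserves $\mathbb P_0\otimes\mathrm{vol}$. For $Q\in K_R$ it also preserves the graph, and it replaces $K_R$ by $K_RQ^\top$.

*Signs.* Multiplying the columns by independent random signs $\omega_j$ changes neither $\mathbb P_0$, nor $\hat R$, nor $K$. In distributional statements we may therefore replace $\xi_j$ by $\omega_j\xi_j$ and condition on everything but the signs. Then $T(H)=\sum_{i\in\hat R,\,j\notin\hat R}\langle\xi_i,H\xi_j\rangle$ becomes a quadratic form in $\omega$. Its variance is $\|\Xi_{\hat R}^\top H\,\Xi_{\hat R^c}\|_F^2$, where $\Xi$ has columns $\xi_j$. Recall that $\|\Xi\|_{op}^2=O_P(p+m)$.

*The likelihood ratio.* With $\lambda=p\rho=h/\sqrt n$,
$$
L=\frac{d\mathbb P_h}{d\mathbb P_0}=(1+\lambda)^{-n/2}\exp\Big\{\frac{\rho|X\mathbf 1|^2}{2(1+\lambda)}\Big\},\qquad\mathbb E_0L^2=(1-\lambda^2)^{-n/2}=O(1).
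$$
So $\mathbb P_h$ is contiguous to $\mathbb P_0$. Under $\mathbb P_0$ we have $|X\mathbf 1|^2/p\sim\chi^2_n$ and $\sum_j|\xi_j|^2=mp+O_P(\sqrt{mp})$. A Taylor expansion gives
$$
\log L=\rho\sum_{i<k}\langle\xi_i,\xi_k\rangle-\frac{h^2}4+o_P(1). \tag{S10}
$$

### S5.3 Proofs of Theorem 1(i) and Theorem 2(i)

We work under $\mathbb P_0$. Let $Q_1,Q_2$ be independent and uniform on $K$ given $X$, and put $\sigma^2=\theta(1-\theta)p^2m$. We first show that, for $H\in\{I,Q_1,Q_2,Q_1+Q_2\}$,
$$
\|\Xi_{\hat R}^\top H\,\Xi_{\hat R^c}\|_F=\sqrt{|\hat R||\hat R^c|}\,\|H\|_F+o_P(\sigma). \tag{S11}
$$
Fix $R$, a matrix $H$ with $\|H\|_{op}\le2$, and a constant $a$. By Gaussian concentration, there is a constant $C_a$ such that the following hold with probability at least $1-6e^{-ap}$:
$$
\|\Xi_{R^c}\|_{op}\le C_a\sqrt{m+p},\qquad\Big|\|H\Xi_{R^c}\|_F-\sqrt{|R^c|}\,\|H\|_F\Big|\le C_a\sqrt p,
$$
$$
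\Big|\|\Xi_R^\top H\Xi_{R^c}\|_F-\sqrt{|R|}\,\|H\Xi_{R^c}\|_F\Big|\le C_a\sqrt{p(m+p)}.
$$
The last inequality is obtained by conditioning on $\Xi_{R^c}$. The total error is $O(p+\sqrt{pm})=o(\sigma)$. By Lemma S5, whp the conditional density of $(Q_1,Q_2)$ with respect to $\mathrm{vol}\otimes\mathrm{vol}$ is at most $e^{Cp}$. Summing over $R$, the failure probability for the random $\hat R$ and $H$ is at most $o(1)+2^pe^{Cp}\cdot6e^{-ap}$. Taking $a$ large proves (S11).

By (S9), $X^{Q_2}$ has law $\mathbb P_0$. Given $(X,Q_2)$, the matrix $Q_1Q_2^\top$ is uniform on the conditioning set of $X^{Q_2}$. Theorem 3(i) therefore gives $\mathrm{tr}(Q_1Q_2^\top)=o_P(m)$. By (S11) and polarization, the forms $T(Q_1)/\sigma$ and $T(Q_2)/\sigma$ have conditional variances tending to one and conditional covariance tending to zero.

We use the following central limit theorem (de Jong, 1987). If symmetric matrices $A$ with zero diagonal satisfy $\|A\|_{op}\to0$ and $\sum_{i<k}A_{ik}^2\to v$, then $\sum_{i<k}A_{ik}\omega_i\omega_k\to N(0,v)$. The forms $T(H)$ and $\sum_{i<k}\langle\xi_i,\xi_k\rangle$ have matrices of operator norm $O_P(p+m)$, which is $o_P(\sigma)$ by (4). So the theorem applies to all their linear combinations.

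It follows that $(T(Q_1),T(Q_2))/\sigma$ converges to a pair of independent standard normals. As in Hoeffding (1952), the conditional distribution function of $T(Q_1)/\sigma$ given $X$ then has first and second moments tending to $\Phi$ and $\Phi^2$. It therefore converges to $\Phi$ in probability, and uniformly since $\Phi$ is continuous. The p-value (5) thus equals
$$
1-\Phi\{T(I)/\sigma\}+o_P(1)
$$
under $\mathbb P_0$, and by contiguity under $\mathbb P_h$.

Finally, Chebyshev's inequality gives $\sum_{i<k}\langle\xi_i,\xi_k\rangle^2=\{1+o_P(1)\}p^2m/2$. By (S10), (S11) and the same central limit theorem, $(T(I)/\sigma,\log L)$ is asymptotically normal. Its variances are $1$ and $h^2/2$, and its covariance is $\lim\rho\sigma=h\sqrt{\theta(1-\theta)}$. Le Cam's third lemma gives $T(I)/\sigma\to N(h\sqrt{\theta(1-\theta)},1)$ under $\mathbb P_h$. Hence the power tends to $\beta(h)$. ∎

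The same calculation verifies (2). For fixed $R$, compare $\mathbb P_h$ with the null law that has the same diagonal blocks. Applying (S10) to each block shows that the log-likelihood ratio is $\rho T(I)-h^2\theta(1-\theta)/2+o_P(1)$. The Neyman–Pearson test therefore has limiting power $\beta(h)$.

### S5.4 Proof of Theorem 2(ii)

Let $Q$ be uniform on $K$, and write $\phi=\phi_{\hat R}$. Since $K=-K$ on $V$, we have $\mathbb P(\mathrm{tr}\,Q>0\mid X)=1/2$. By (S9),
$$
\begin{aligned}
\mathbb E_h\phi&=2\,\mathbb E_0\big[\phi(X)L(X)\,\mathbb 1\{\mathrm{tr}\,Q>0\}\big]=2\,\mathbb E_0\big[\phi(X^Q)L(X^Q)\,\mathbb 1\{\mathrm{tr}\,Q>0\}\big]\\
&\le2\,\mathbb E_0\big[\phi(X^Q)L(X)\big]+2\,\mathbb E_0\big[|L(X^Q)-L(X)|\,\mathbb 1\{\mathrm{tr}\,Q>0\}\big].
\end{aligned}
$$
By Proposition 2, the first term is at most $2\alpha$.

For the second term, note that $\log L(X^Q)-\log L(X)=\rho\,T(Q-I)/(1+\lambda)$. On $\{\mathrm{tr}\,Q>0\}$, Theorem 3(iii) gives $\|Q-I\|_F^2=o_P(m)$. Since $p\ge m$ here, the variance of $T(Q-I)$ over the random signs is at most
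$$
\|\Xi\|_{op}^4\|Q-I\|_F^2=o_P(p^2m).
$$
As $\rho^2p^2m\le h^2$, the log-likelihood difference tends to zero in probability on this event. Both $L(X)$ and $L(X^Q)$ have bounded second moments, so they are uniformly integrable, and the second term tends to zero. Hence $\mathbb E_h\phi\le2\alpha+o(1)$. ∎
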